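# Monotone learning cannot guarantee convergence to Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning is monotone if forecasts of each opponent rise with that opponent's past play, and choices move toward actions whose forecast payoffs improve. I exhibit open sets of finite games with a unique Nash equilibrium such that, under any monotone rules and in almost every game of the set, the equilibrium is learned with probability zero. Here "learned" means that beliefs converge to the equilibrium and actions outside its support are abandoned. The rules may have unbounded memory, depend on time, and randomize. In generic finite games, the equilibria that no monotone rules can learn on a neighborhood of payoffs are exactly the properly mixed ones at which, up to reversing orders, the mixing players' choices are local strategic complements.

*JEL classification:* C72; C73; D83

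*Keywords:* Learning in games; Mixed equilibrium; Strategic complementarities; Uncoupled dynamics

## 1. Introduction

Several firms meet in the same market, period after period. Each forecasts its rivals from their past conduct and acts on the forecast. We may know little about how the firms do this, but two assumptions seem mild. Had a rival chosen higher actions in the past, the forecast of that rival would not be lower. And had an action looked more profitable, the firm would not have moved away from it. Call such learning *monotone*.

Can monotone learning be relied on to reach Nash equilibrium? Fictitious play cannot [24], but the failure of one rule only invites another, with a different memory or a better schedule of experimentation. I show that no monotone rule can.

Specifically, I construct open sets of games with a unique equilibrium. One consists of four-player games with two actions each, and the other of two-player $3\times5$ games. Fix any monotone rules, with forecasts that are formed separately for each opponent and do not depend on payoffs. In almost every game of these sets, the probability is zero that beliefs converge to the equilibrium and actions outside its support are abandoned (Theorem 1). This holds even for rules designed with these games in mind.

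I also identify the obstruction. Take a mixed equilibrium of a generic finite game, and record the signs with which the mixing players affect each other's incentives there. Some monotone rules learn the equilibrium in all nearby games if and only if these signs contain a negative feedback loop (Theorem 2). Local strategic complementarity is thus the only thing that puts such an equilibrium out of reach.

My starting point is Echenique and Edlin [7], who replace a specific learning dynamic by a monotonicity assumption on beliefs. They study games of strict strategic complements with myopic players, and prove that an equilibrium where at least two players mix has nearby beliefs from which learning never returns. Those games always have pure equilibria, so the result tells us which equilibria to discard. I show that the same force can leave no equilibrium to keep. My condition on beliefs is the stronger one that they mention and set aside, so my results do not contain theirs.

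The best-known general impossibility theorems are Hart and Mas-Colell's. They concern uncoupled dynamics that are autonomous, with the strategy profile as their state [13], or stationary with bounded recall [14]. Richer rules escape them [10,17,23]. In polymatrix games, for example, uncoupled dynamics with auxiliary states can stabilize any isolated completely mixed equilibrium [25]. Milionis et al. [20] obtain an impossibility theorem for continuous, deterministic, memoryless dynamics. Muthukumar et al. [21] obtain one for monotone mean-based rules with optimal regret in competitive $2\times2$ games. Theorem 1 restricts the direction of players' responses instead, and needs no stationarity, continuity, regret bound or limit on memory. The obstruction also differs from the index condition of [4,5], since a unique regular equilibrium has index $+1$.

A small example conveys the idea. Two firms decide whether to invest. Investing costs $c\in(0,1)$, and returns $1$ if the other firm invests too. In the mixed equilibrium each firm invests with probability $c$. Now lower the cost, holding fixed all random events. Monotone firms invest at least as much in the first period. They are therefore at least as optimistic in the second, invest at least as much again, and so on. But the mixed equilibrium has moved *down*. Hence, for each realization of the random events, beliefs converge to the mixed equilibrium for at most one value of $c$.

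Two further observations turn this into an impossibility theorem. Complementarity is needed only near the equilibrium, because there are only countably many finite histories by which players can arrive there. And complementarity near a mixed equilibrium is compatible with that equilibrium being unique.

The link between perverse comparative statics and instability is Echenique's [6] form of the correspondence principle. Counting exceptions along an ordered line goes back to Hirsch [15]. Jordan [18] and Foster and Young [8] set countably many histories against a continuum of payoffs, in their results on exact optimizers.

Sections 2 and 3 give the definitions and the model. Section 4 states the main results. Section 5 treats approximate convergence, purified equilibria and learning from payoffs. Section 6 gives examples of monotone rules, and Section 7 contains the proofs.

## 2. Preliminaries

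### 2.1. Games and stochastic dominance

There is a finite set $N$ of at least two players. Player $i$'s actions form a finite set $S_i$ of integers. Let $S=\prod_iS_i$ and $\Sigma=\prod_i\Delta(S_i)$. A ***game*** is a point $u\in\mathbf R^{N\times S}$, and "almost every game" refers to Lebesgue measure. All norms are maximum norms.

For $p,p'\in\Delta(S_j)$, write $p\le_{\rm st}p'$ if $p(\{s_j\ge b\})\le p'(\{s_j\ge b\})$ for all $b$. This order makes $\Delta(S_j)$ a complete lattice. The mean of $p$ is $\bar p$. Profiles and histories are ordered coordinate by coordinate. The ***advantage*** of $a'$ over $a$ at $y\in\Sigma$ is
$$D_i^u(a,a';y)=u_i(a',y_{-i})-u_i(a,y_{-i}).$$

### 2.2. Regular equilibria

Let $\sigma^0$ be a Nash equilibrium of $u^0$. Write $T_i$ for the support of $\sigma^0_i$ and $\ell_i=\min T_i$. Let $M=\{i:|T_i|\ge2\}$ be the set of mixing players. The equilibrium is ***properly mixed*** if $M\ne\emptyset$. Put $\Phi=\prod_i\Delta(T_i)$ and
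$$F^u(y)=\big(D_i^u(\ell_i,a;y)\big)_{i\in M,\ a\in T_i\setminus\{\ell_i\}}.$$

The equilibrium is ***regular*** if every action outside $T_i$ is strictly inferior against $\sigma^0_{-i}$, and the restriction of $F^{u^0}$ to $\Phi$ has an invertible derivative at $\sigma^0$. Regularity implies $|M|\neq1$. By the implicit function theorem, every $u$ near $u^0$ then has exactly one equilibrium $\sigma(u)$ near $\sigma^0$. It is regular, has the same supports, and is continuous in $u$. In almost every game all equilibria are regular [12].

### 2.3. Local complementarities

For distinct $i,j\in M$, actions $a<a'$ in $T_i$, and actions $b<b'$ in $S_j$, define the ***cross difference***
$$D_i^{u^0}(a,a';b',\sigma^0_{-j})-D_i^{u^0}(a,a';b,\sigma^0_{-j}).\tag{1}$$
A regular equilibrium is ***nondegenerate*** if none of these numbers is zero. In almost every game all equilibria are nondegenerate (Lemma 1).

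For each cross difference, draw an arrow from $j$ to $i$ that carries its sign. The sign of a directed walk is the product of the signs of its arrows. A ***negative loop*** is a closed walk of negative sign.

**Definition 1.** An equilibrium is ***locally complementary*** if it is nondegenerate, properly mixed, and has no negative loop.

Having no negative loop is equivalent to all cross differences becoming positive once $S_i$ is replaced by $-S_i$ for some players. This is Harary's [11] balance condition. Reversals preserve the signs of closed walks, which gives one direction. For the other, fix a player in $M$. If there is no negative loop, all walks from her to a given $i$ have the same sign, and we reverse $S_i$ when that sign is negative.

The mixed equilibrium of the investment game is locally complementary. That of Matching Pennies is not.

## 3. Learning model

All randomness is collected in a probability space $(\Omega,\mathcal F,P)$ that does not depend on the game. A state $\omega$ may specify priors, signals, payoff shocks and revision dates, with any correlation across players and time.

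Let $h_j^t=(s_j^1,\dots,s_j^t)$ be player $j$'s history, and let $e_j^t\in\Delta(S_j)$ be its empirical distribution. At date $t$, player $i$ holds a belief
$$\mu_{ij}^t=\mu^t_{ij}(\omega,h_j^{t-1})\in\Delta(S_j)$$
about each opponent $j$. Treating her opponents as independent, she computes the payoff $v_i^t(a)=u_i(a,(\mu_{ij}^t)_{j\ne i})$ of each action $a$. She then plays
$$s_i^t=\xi_i^t(\omega,v_i^1,\dots,v_i^t,h_i^{t-1}).$$
All these maps are measurable. The pair $(\mu,\xi)$ is a ***system***. Given a system, each pair $(u,\omega)$ determines a ***run*** of beliefs and actions.

**Definition 2.** A system is ***monotone*** if the following hold for all $\omega$, $t$ and $i$.

(a) For $j\neq i$, if $h_j\le \hat h_j$ then $\mu_{ij}^t(\omega,h_j)\le_{\rm st}\mu_{ij}^t(\omega,\hat h_j)$.

(b) Let $a<a'$ and $h_i\le\hat h_i$, and let $\hat v^\tau(a')-\hat v^\tau(a)>v^\tau(a')-v^\tau(a)$ for every $\tau\le t$. If $\xi_i^t(\omega,v,h_i)=a'$, then $\xi_i^t(\omega,\hat v,\hat h_i)\ne a$.

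Condition (b) forbids a switch from $a'$ down to $a$ when the advantage of $a'$ has been larger at every date and the player's own past play has been no lower. Neither condition changes when an action set is reversed. With two actions, therefore, the labeling is irrelevant. (Börgers et al. [3] use the word "monotone" for a different property of reinforcement rules.)

Behavior is ***myopic*** if $s_i^t$ always maximizes $v_i^t$. Myopic behavior satisfies (b), however ties are broken. Beliefs are ***asymptotically empirical*** [9] if $\mu_{ij}^t-e_j^{t-1}\to0$ along every sequence of play. I assume neither property unless I say so.

**Definition 3.** A run ***learns*** the equilibrium $\sigma$ if $\mu_{ij}^t\to\sigma_j$ for all $i\ne j$, and each player $i$ chooses an action outside the support of $\sigma_i$ only finitely often.

The second requirement is vacuous when $\sigma$ is completely mixed. It follows from the first when $\sigma$ is regular and behavior is myopic.

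## 4. Unlearnable equilibria

### 4.1. Intuition and two games

The argument of the Introduction concerns a neighborhood of the equilibrium. Payoffs far from that neighborhood remain free, and can be used to remove all other equilibria.

**Game A.** Four players choose from $\{-1,1\}$. Player $i$'s payoff is $s_id_i(s)$, where
$$\begin{aligned}d_1(x)&=x_2+x_3+x_4,&\qquad d_3(x)&=(2+x_1)x_4+2x_1x_2,\\ d_2(x)&=x_1+x_3+x_4,& d_4(x)&=(2-x_1)x_3-2x_1x_2.\end{aligned}$$
Identify a mixed profile with its vector of means $x$. At the equilibrium $x=0$, all partial derivatives of $d$ are nonnegative. But if players 1 and 2 both choose $1$, then players 3 and 4 are driven to $-1$, and they pull the first two down after them. The feedback is positive near the equilibrium and negative far from it.

**Game B.** Player 1 chooses a row and player 2 a column.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
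| **1** | 3, −2 | 3, 2 | 0, 0 | 0, 3 | 0, −3 |
| **2** | 1, −2 | 1, −1 | 1, 0 | 1, 0 | 1, 1 |
| **3** | 0, 3 | 0, −1 | 0, 0 | 0, −4 | 3, 2 |

Columns 2, 3 and 5 form a game of strategic complements with a completely mixed equilibrium. Columns 1 and 4 destroy its other equilibria. The device of adding columns for this purpose is due to von Schemde and von Stengel [22].

In both games, a small perturbation makes all cross differences strictly positive.

### 4.2. Main results

**Theorem 1.** *There is a nonempty open set of four-player games with two actions each, and a nonempty open set of two-player $3\times5$ games, with the following properties. Every game in these sets has a unique Nash equilibrium, which is completely mixed in the four-player case. For every monotone system, and almost every game in the set, the equilibrium is learned with probability zero.*

The next theorem says exactly which nondegenerate equilibria are affected.

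**Theorem 2.** *Let $\sigma^0$ be a nondegenerate equilibrium of a finite game $u^0$. There is an open neighborhood $U$ of $u^0$ for which the following holds.*

*(i) If $\sigma^0$ is locally complementary, then every monotone system learns $\sigma(u)$ with probability zero for almost every $u\in U$.*

*(ii) Otherwise, there is a deterministic monotone system, with myopic behavior and asymptotically empirical beliefs, that learns $\sigma(u)$ for every $u\in U$. Under this system the empirical distribution of action profiles also converges to the product distribution $\sigma(u)$.*

**Corollary 1.** *Fix the action sets. For every monotone system, in almost every game, each locally complementary equilibrium is learned with probability zero. There is one monotone myopic system that, in almost every game, learns each of the other equilibria with positive probability.*

**Corollary 2.** *With two actions each and at most three players, almost every game has an equilibrium that is not locally complementary. Hence, for two-action games, four is the least number of players for which Theorem 1 holds.*

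The proofs are in Section 7.

**Remarks.**

1. The exceptional set of games depends on the system. It cannot be dispensed with, since beliefs may be constant and happen to be right.

2. A countable union of null sets is null. So Theorem 1 survives if the system is selected from a countable list according to the game. Players may, for instance, be told everyone's payoffs to any finite number of decimal places.

3. In the games of Theorem 1 everyone mixes and no order needs reversing. The proof then applies unchanged if $\mu_{ij}^t$ is nondecreasing in the history of *all* players. Without monotonicity the conclusion fails: Jordan's [17] myopic Bayesians have forecasts that depend only on the public history, and these approach equilibrium in almost every game.

4. The system in Theorem 2(ii) is not offered as a description of behavior. It shows that, among nondegenerate equilibria, the hypothesis of part (i) cannot be weakened.

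## 5. Approximate and purified equilibria

Theorem 1 concerns exact convergence of beliefs. For arbitrary monotone systems it does not extend to convergence of time averages, as the remark after the proof of Theorem 2 shows. It does extend to systems that resemble fictitious play in the long run, and for them even approximate convergence fails.

**Theorem 3.** *Let $\sigma^0$ be a locally complementary equilibrium of $u^0$. There are $\varepsilon>0$ and a neighborhood $U$ of $u^0$ with the following property. Take any monotone system such that, in each game of $U$, almost surely*
$$\mu_{ij}^t-e_j^{t-1}\to0\quad\text{and}\quad\max_av_i^t(a)-v_i^t(s_i^t)\to0\qquad\text{for all }i\ne j.\tag{2}$$
*Then, for almost every $u\in U$, $\limsup_t\|e^t-\sigma(u)\|\ge\varepsilon$ almost surely.*

The number $\varepsilon$ does not depend on the system.

Purification does not help either. Say that an equilibrium $\sigma^0$ has ***positive interactions*** if at least two players mix, and (1) is positive for all distinct $i,j\in N$, all $a<a'$ in $S_i$ and all $b<b'$ in $S_j$. This covers the four-player games of Theorem 1. It also covers every equilibrium with at least two mixing players in a game with strictly increasing differences.

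Let each player have a vector of payoff shocks $\zeta_i$ with a continuous, strictly positive density on $\mathbf R^{S_i}$. For $\eta>0$, call $y\in\Sigma$ an ***$\eta$-purified equilibrium*** of $u$ if each $y_i$ is the distribution of the maximizer of $u_i(a,y_{-i})+\eta\zeta_i(a)$. Logit equilibria are an example.

**Theorem 4.** *Let $\sigma^0$ be an equilibrium of $u^0$ with positive interactions, and fix the shock densities. There are $\bar\eta>0$ and open neighborhoods $U$ of $u^0$ and $W$ of $\sigma^0$ with the following property. For every $\eta\in(0,\bar\eta)$, every monotone system and almost every $u\in U$, beliefs converge to an $\eta$-purified equilibrium in $W$ with probability zero.*

Limits of purified equilibria as $\eta\to0$ are Nash equilibria. So if $\sigma^0$ is the unique equilibrium, and $U$ and $\bar\eta$ are small, then $W$ contains all the purified equilibria.

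Echenique and Edlin [7, footnote 6] need the shocks to be small relative to the perturbation of beliefs, and suggest that this might be improved. In Theorem 4, $\eta$ is fixed first and initial beliefs are arbitrary. The price is my stronger monotonicity assumption, shocks with full support, and a null set of games. For the particular rule of stochastic fictitious play, see [1,2,16].

Finally, many algorithms form no beliefs. Suppose that player $i$ chooses a mixed action $x_i^t=\chi_i^t(\omega,w_i^1,\dots,w_i^{t-1})$, with $\chi_i^t$ measurable, and then observes the noisy payoff vector
$$w_i^t=u_i(\cdot,x_{-i}^t)+\zeta_i^t.$$
The vectors $\zeta^t=(\zeta^t_i)_i$ are independent of each other and of $\omega$. Each has a density, which may vary with $t$ but not with the game. Call the algorithm ***monotone*** if $\chi_i^t(\omega,w)\le_{\rm st}\chi_i^t(\omega,\hat w)$ whenever every $\hat w^\tau-w^\tau$ is nondecreasing in the action.

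**Theorem 5.** *Let $\sigma^0$ be a regular equilibrium of $u^0$ with positive interactions. There is a neighborhood $U$ of $u^0$ such that, for any monotone algorithms, any noise as above, and almost every $u\in U$, the probability that $x^t\to\sigma(u)$ is zero.*

The noise may vanish over time at any rate.

## 6. Justifying monotone rules

**Proposition 1.** *Beliefs of either of the following kinds satisfy Definition 2(a).*

*(1) Weighted averages of an initial belief and the opponent's past actions, with nonnegative weights that depend only on $i$, $j$, $t$ and $\omega$.*

*(2) Bayesian forecasts of an i.i.d. opponent, for any prior on a family of full-support distributions that is totally ordered by likelihood ratio.*

*Behavior of the following kind satisfies Definition 2(b).*

*(3) At each date, as determined by $\omega$, the player repeats her last action, or plays an action specified by $\omega$, or maximizes $\sum_{\tau\le t}\lambda_\tau v_i^\tau(a)+\zeta(a)$. Here $\lambda\ge0$ is nonzero, and $\lambda$ and $\zeta$ depend only on $i$, $t$ and $\omega$.*

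**Proof.** Part (1) is immediate. For (2), raising one observation from $b$ to $b'$ multiplies the likelihood of $\pi$ by $\pi(b')/\pi(b)$, which is nondecreasing along the family. The posterior therefore rises in stochastic dominance [19], and so does the forecast.

For (3), the first two options clearly satisfy (b). Under the third, if $a'$ is weakly better than $a$ at $v$, then it is strictly better at $\hat v$. □

Part (1) includes fictitious play with independent forecasts, Cournot adjustment, discounting, delays and random sampling. With two actions, part (2) allows every prior on $(0,1)$. Part (3) includes logit and probit choice with any predetermined cooling schedule, as well as inertia and trembles.

With two actions, exponential weights, projected gradient ascent and their optimistic versions are monotone algorithms in the sense of Theorem 5, for any predetermined step sizes. Each is a composition of nondecreasing functions of the observed payoff differences.

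I make no claim about rules such as regret matching or hypothesis testing, or about step sizes that adapt to the data. These need not be monotone.

## 7. Proofs

I begin with four lemmas. The first is used only for the corollaries.

**Lemma 1.** *In almost every game, all equilibria are nondegenerate.*

**Proof.** Given [12], it remains to exclude zero cross differences. Fix the supports, with $|M|\ge2$. For almost every $u$, each cross difference is a polynomial on $\Phi$ that is nonzero at the vertices. The union $Z$ of their zero sets is then null in $\Phi$. So $F^u(Z)$ is null, because $F^u$ is a smooth map between spaces of equal dimension.

Now add a bonus $g_{ia}$ to $i$'s payoff from each $a\in T_i\setminus\{\ell_i\}$. This leaves the cross differences unchanged and replaces $F^u$ by $F^u+g$. An equilibrium with the given supports can lie in $Z$ only if $-g\in F^u(Z)$. Fubini's theorem completes the proof. □

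For the next three lemmas, suppose that all cross differences at $\sigma^0$ are positive. Write $u\prec u'$ if there is $\delta>0$ such that
$$u_i'(s)=u_i(s)+\delta s_i\qquad\text{for all }i\text{ and }s.$$
The space of games is a union of parallel lines, each totally ordered by $\prec$.

**Lemma 2.** *There are $\kappa>0$, a bounded open neighborhood $U$ of $u^0$, and an open neighborhood $W=\prod_jW_j$ of $\sigma^0$ with the following property. Let $u\prec u'$ in $U$, and let $y\le_{\rm st}y'$ in $W$ agree outside $M$. Then, for $i\in M$ and $a<a'$ in $T_i$,*
$$D_i^{u'}(a,a';y')-D_i^u(a,a';y)\ \ge\ \delta+\kappa\sum_{j\ne i}(\bar y_j'-\bar y_j).\tag{3}$$

**Proof.** By continuity, choose $U$, $W$ and $\kappa$ so that each cross difference is at least $\kappa(b'-b)$ throughout $U\times W$. Change $y$ into $y'$ one player at a time. The intermediate profiles lie in $W$. When $j$'s turn comes, the advantage of $a'$ over $a$ against $j$'s action $b$, minus $\kappa b$, is nondecreasing in $b$. So the advantage rises by at least $\kappa(\bar y'_j-\bar y_j)$. Changing $u$ into $u'$ adds $\delta(a'-a)\ge\delta$. □

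Fix a monotone system, and let $h$ be a finite history of action profiles. A run ***settles after*** $h$ if it begins with $h$ and, at all later dates, $\mu_{ij}^t\in W_j$ and $s_i^t\in T_i$ for all $i\ne j$.

**Lemma 3.** *Let $u\prec u'$ in $U$. Suppose that the runs at $(u,\omega)$ and $(u',\omega)$ settle after the same history, and mark the second run with primes. Then $s^t\le s'^t$ and $\mu^t\le_{\rm st}\mu'^t$ for all $t$. Players outside $M$ act identically in the two runs.*

**Proof.** The last statement holds because $T_j$ is a singleton for $j\notin M$. Beliefs about those players therefore coincide as well.

Let $t$ be a date after the common history, and suppose that play is ordered before $t$. By Definition 2(a), beliefs are ordered up to and including $t$. Take $i\in M$ and $a<a'$ in $T_i$. At every date $\tau\le t$, the perceived advantage of $a'$ over $a$ is strictly larger in the second run. During the common history this is because beliefs coincide and $\delta>0$. Afterwards it follows from (3).

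Definition 2(b) now excludes $s_i^t=a'$, $s_i'^t=a$. Both actions played lie in $T_i$, so $s_i^t\le s_i'^t$. □

**Lemma 4.** *Let $\nu$ be a $\sigma$-finite measure on a space $X$, and let $C\subseteq U\times X$ be measurable. Suppose that $C$ never contains both $(u,x)$ and $(u',x)$ with $u\prec u'$. Then the section $C_u=\{x:(u,x)\in C\}$ is $\nu$-null for almost every $u$.*

**Proof.** Along any one of the ordered lines, the sections are pairwise disjoint. So at most countably many of them have positive measure. The set $\{u:\nu(C_u)>0\}$ is measurable and meets each of the parallel lines in a countable set. It is null by Fubini's theorem. □

**Proof of Theorem 2(i).** Reverse action sets so that all cross differences are positive. Take $U$ and $W$ from Lemma 2, and shrink $U$ so that $\sigma(u)\in W$ on $U$. A run that learns $\sigma(u)$ settles after some history. Let $C(h)$ be the set of pairs $(u,\omega)$ whose run settles after $h$ and learns $\sigma(u)$.

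Suppose that $(u,\omega)$ and $(u',\omega)$ lie in $C(h)$, with $u\prec u'$. Taking limits in Lemma 3 gives $\sigma(u)\le_{\rm st}\sigma(u')$. Apply (3) to these two profiles. The left side is zero, since a mixing player is indifferent on $T_i$ in both equilibria. The right side is at least $\delta$. This is a contradiction.

Lemma 4 therefore applies to each $C(h)$, and there are only countably many $h$. □

**Proof of Theorem 2(ii).** If $\sigma^0$ is pure, it is strict, and fictitious play with initial beliefs $\sigma^0$ will do. Suppose, then, that there is a negative loop.

The players will locate the equilibrium by successive approximation. The difficulty is that a good estimate is not monotone in the data. The negative loop lets them record each observation together with its negation, as in the dual-rail coding of circuit theory. Different records are then incomparable, so monotonicity does not restrict how they are used.

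*Step 1: Directions that force actions.* Let $E$ be the space of directions parallel to $\Phi$, and let $B$ be its closed unit ball. Let $A$ be the derivative of $F^{u^0}$ at $\sigma^0$, which is invertible on $E$. Regard player $i$'s block $A_iw$ as a vector indexed by $T_i$, with entry $0$ at $\ell_i$. Up to an additive constant, every vector in $\mathbf R^{T_i}$ equals $A_iw$ for some $w\in E$.

Call a direction $w=(w_j)_j$ *admissible* if each $w_j$ sums to zero, is nonnegative outside $T_j$, and vanishes when $j\notin M$. For such $w$, we have $z+rw\in\Sigma$ whenever $z\in\Phi$ is near $\sigma^0$ and $r>0$ is small.

Suppose that $\sigma(u)=z+rq$ with $q\in B$. Since $F^u(\sigma(u))=0$,
$$r^{-1}F^u(z+rw)=A(w-q)+o(1)\qquad\text{as }(u,r)\to(u^0,0),\tag{4}$$
uniformly over $q\in B$ and bounded $w$.

Say that an admissible $w$ *forces* $a\in T_i$ if $a$ is the unique maximizer of $A_i(w-q)$ for every $q\in B$. By compactness, $a$ then wins by a uniform margin. By (4) and regularity, $a$ is $i$'s unique best response to $z+rw$ when $(u,r)$ is near $(u^0,0)$.

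Each $a\in T_i$, for $i\in M$, is forced by some $w^{ia}\in E$. Indeed, choose a direction whose image under $A_i$ is uniquely maximized at $a$, and scale it up.

Next take an arrow $j\to i$, arising from $a<a'$ and $b<b'$. Let $g^-$ and $g^+$ be the directions that move $j$'s strategy from $\sigma_j^0$ to $b$ and to $b'$, leaving the other players fixed. Choose $g\in E$ so that $A_i\big(g+(g^-+g^+)/2\big)$ has equal entries at $a$ and $a'$, and much lower entries elsewhere. The entry of $A_i(g^+-g^-)$ at $a'$, minus its entry at $a$, is the cross difference. Hence, for large $K$, the admissible directions $w^\pm=K(g+g^\pm)$ have two properties.

- If the arrow is positive, $w^-$ forces $a$ and $w^+$ forces $a'$. If it is negative, $w^-$ forces $a'$ and $w^+$ forces $a$.
- The profiles $z+rw^-$ and $z+rw^+$ differ only in coordinate $j$, where the second is stochastically larger.

*Step 2: Questions that halve the error.* Fix $\beta\in(0,1)$. Choose a finite set $Q\subset E$ that has a point within $\beta$ of $q+\beta w^{ia}$, for every $q\in B$, $i\in M$ and $a\in T_i$. A *question* is a pair $(i,w)\in M\times Q$. An *answer* to it is a best response of $i$ to $z+rw$.

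I claim the following, for small $\beta$, and then for small $r$ and games near $u^0$. If $\sigma(u)=z+rq$ and $\sigma(u')=z+rq'$ with $q,q'\in B$, and one list of answers to all the questions is valid in both games, then $\|\sigma(u)-\sigma(u')\|\le r/2$.

Fix $i$ and $a$, and take $w\in Q$ within $\beta$ of $q+\beta w^{ia}$. Then $w-q\in\beta(w^{ia}-B)$, so by (4) the only answer in $u$ is $a$. Thus $a$ is also an answer in $u'$. We may take the error in (4) to be below $\beta$. Since $w-q'=(q-q')+O(\beta)$, it follows that $a$ maximizes $A_i(q-q')$ to within $c\beta$, where $c$ does not depend on $\beta$.

This holds for all $i$ and $a$, and each block has a zero entry. So $\|A(q-q')\|\le c\beta$. As $A$ is invertible on $E$, a small enough $\beta$ gives $\|q-q'\|\le1/2$, which proves the claim.

Fix such a $\beta$. Choose $r_1$ and $U$ so that the conclusions of Steps 1 and 2 hold for all $r\le r_1$ and all games in $U$, and so that $\|\sigma(u)-\sigma^0\|\le r_1$ on $U$.

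*Step 3: The procedure.* Play is divided into stages $k=1,2,\dots$. Stage $k$ uses $r=2^{1-k}r_1$ and an estimate $z\in\Phi$ within $r$ of $\sigma(u)$. The first estimate is $\sigma^0$. Players outside $M$ always believe $z$, and so play their equilibrium actions. Unless otherwise specified, $i\in M$ believes $z+rw^{i\ell_i}$, and so plays $\ell_i$.

A stage has one *round* for each question $(i,w)$. On the first date of the round, $i$ believes $z+rw$. Her action $\alpha\in T_i$ is the answer. The rest of the round copies this answer into every mixing player's history, as follows.

There are arrows in both directions between any two members of $M$, and there is a negative loop. So for every $j\in M$ we can fix a positive walk and a negative walk from $i$ to $j$, each with at least one arrow. For each of these walks and each threshold $m\in T_i\setminus\{\ell_i\}$, pass the bit $\mathbf 1\{\alpha\ge m\}$ along the walk, one arrow per date. The player at the head of the arrow believes $z+rw^+$ if the incoming bit is $1$, and $z+rw^-$ if it is $0$. The outgoing bit is the indicator that her action is at least $a'$, the higher of the arrow's two actions.

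Positive arrows preserve the bit and negative arrows negate it. Consequently, if $\alpha<\alpha'$, every $j\in M$ plays strictly higher under $\alpha'$ at one date of the round, and strictly lower at another.

After the rounds come $k$ further dates. On these, the directions $w^{ia}$ are used to force a list of action profiles, determined by $z$ and $k$, whose empirical distribution is within $1/k$ of the product distribution $z$.

Finally, by a fixed selection rule, pick $u'\in U$ with $\|\sigma(u')-z\|\le r$ in which all the answers are valid. The true game is one candidate. The next estimate is $\sigma(u')$, which by Step 2 is within $r/2$ of $\sigma(u)$.

The calendar of this procedure does not depend on the answers. Beliefs in stage $k$ are within $O(2^{-k})$ of $\sigma(u)$, and the rounds take the same number of dates in every stage. So beliefs, and the empirical distribution of profiles, converge to $\sigma(u)$. The convergence is uniform over $u\in U$ and over ways of breaking ties. All actions lie in the supports.

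*Step 4: The beliefs are monotone.* Consider two paths of the procedure, in any games of $U$. Suppose that $j$'s history before $t$ is weakly lower on the first. I claim that $i$'s prescribed belief about $j$ at $t$ is then weakly lower on the first.

For $j\notin M$ that belief is constant. For $j\in M$, all completed rounds must have had the same answers on both paths, or else $j$'s histories would be incomparable. So the estimates agree. The beliefs about $j$ then agree, unless a bit is passed along an arrow $j\to i$ at $t$. In that case the bit is nondecreasing in one past action of $j$, and the belief is increasing in the bit. This proves the claim.

In particular, equal histories of $j$ give equal beliefs. So the procedure defines a nondecreasing function $\mu_{ij}^t$ on those histories of $j$ that it can produce. Extend this function to any $h_j$ by taking the supremum of its values at such histories below $h_j$. The supremum of the empty set is the least element of $\Delta(S_j)$. The extension satisfies Definition 2(a), and myopic players who use it follow the procedure.

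It remains to make beliefs asymptotically empirical. By uniform convergence, there are $\varepsilon_t\to0$ such that, on all paths of the procedure, every tail probability of $\mu_{ij}^t$ is within $\varepsilon_t$ of the corresponding tail probability of $e_j^{t-1}$. At every history with $t\geq 2$, replace each tail probability of the belief by the nearest number within $\varepsilon_t$ of the empirical one. The result lies between the two numbers and is nondecreasing in both. It therefore defines a probability distribution and preserves monotonicity. It changes nothing on the paths of the procedure. □

**Remark.** In Game A, if player 4 believes $x_2=1$ and $x_3=0$, then $d_4=-2x_1$. In all nearby games, the beliefs $x_1=\pm1$ can thus serve as a negative arrow $1\to4$. Use this arrow in Step 3, and omit the last paragraph of Step 4. The result is a monotone myopic system whose empirical distribution converges to equilibrium in all games near Game A, while beliefs are far from equilibrium on an infinite set of dates of density zero. So Theorem 3 needs some hypothesis like (2).

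**Proof of Theorem 1.** A unique equilibrium that is regular stays unique in nearby games, by local uniqueness and upper hemicontinuity. By Theorem 2(i), it is enough to show that Games A and B each have a unique, regular equilibrium, and that arbitrarily small perturbations make all its cross differences positive.

*Game A.* A vector of means $x$ is an equilibrium if and only if $d_i(x)>0$ implies $x_i=1$, and $d_i(x)<0$ implies $x_i=-1$. If $x_1>x_2$, then $d_1\ge0\ge d_2$, although $d_2-d_1=x_1-x_2>0$. The case $x_2>x_1$ is symmetric, so $x_1=x_2=m$. The map $x\mapsto(-x_1,-x_2,-x_4,-x_3)$ preserves equilibria, so we may assume $m\ge0$.

If $m=1$, then $d_4<0$, so $x_4=-1$. Then $d_3=-1$, so $x_3=-1$. Then $d_1=-1$, a contradiction. Hence $0\le m<1$, and $d_1=0$ gives $x_3+x_4=-m\in(-1,0]$.

If $d_3>0$, then $x_3=1$ and $x_4>-2m^2/(2+m)>-1$, so $x_3+x_4>0$. If $d_3<0$, then $x_3=-1$ and $d_4<0$, so $x_3+x_4=-2$. Both are impossible. Therefore $d_3=0$, and $x_4=-2m^2/(2+m)$ is interior. So $d_4=0$ and $x_3=2m^2/(2-m)$. Now $x_3+x_4\ge0$, which forces $m=0$ and $x=0$.

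The derivative of $d$ at $0$ is
$$\begin{pmatrix}0&1&1&1\\1&0&1&1\\0&0&0&2\\0&0&2&0\end{pmatrix}.$$
Its determinant is $4$, so the equilibrium is regular. The cross differences are four times the off-diagonal entries. Adding $\alpha(x_1+x_2)$ to $d_3$ and $d_4$, for small $\alpha>0$, keeps the equilibrium at $0$ and makes them all positive.

*Game B.* Let $(x,y)$ be an equilibrium, and let $R$ be the set of best columns against $x$. The rows earn $3(y_1+y_2)$, $1$ and $3y_5$. Hence

- $x_1>0$ requires $R$ to meet $\{1,2\}$;
- $x_2>0$ requires $R$ to meet $\{3,4\}$;
- $x_3>0$ requires $5\in R$.

The columns earn
$$\pi_2=3x_1-1,\quad \pi_3=0,\quad \pi_5=-3x_1+x_2+2x_3,\quad \pi_1=\pi_5+1-4x_2,\quad \pi_4=\pi_2+1-4x_3.$$

If $x_3=0$, then $\pi_1=-2<\pi_3$ and $\pi_2<\pi_4$, so $x=(0,1,0)$. But then $R=\{5\}$, a contradiction. So $x_3>0$ and $5\in R$. Now $\pi_5\ge\pi_1$ gives $x_2\ge1/4$, so $R$ meets $\{3,4\}$. If $x_1=0$, then $\pi_5>0\ge\max\{\pi_3,\pi_4\}$, which is impossible. So $R$ meets $\{1,2\}$ as well.

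If $1\in R$, then $x_2=1/4$ and $\pi_5=7/4-5x_1$. From $\pi_5\ge\pi_2$ we get $x_1\le11/32$. Then $\pi_5>\pi_3$ and $\pi_4<\pi_2$, so $R$ misses $\{3,4\}$. Hence $1\notin R$ and $2\in R$.

If $4\in R$, then $x_3=1/4$, and $\pi_2=\pi_5$ gives $x_1=9/28$. Then $\pi_2<\pi_3$, a contradiction. So $R=\{2,3,5\}$.

The indifference conditions are linear, and have the unique solution $x=(\frac13,\frac13,\frac13)$, $y=(0,\frac13,\frac13,0,\frac13)$. There $\pi_1=\pi_4=-1/3$, so this is a regular equilibrium.

For player 1, the differences between successive rows are $(-2,-2,1,1,1)$ and $(-1,-1,-1,-1,2)$. For player 2, the differences between successive columns of the support are $(-2,1,1)$ and $(-3,1,2)$. All four vectors are nondecreasing. Adding $\alpha s_1s_2$ to both payoffs, for small $\alpha>0$, makes every cross difference positive. □

**Proof of Corollary 1.** Consider the set of pairs $(u,\sigma)$ in which $\sigma$ is a nondegenerate equilibrium of $u$. Each pair has a relatively open neighborhood of the form $\{(u,\sigma(u)):u\in U\}$, with $U$ as in Theorem 2, on which the signs of the cross differences are constant. Countably many of these neighborhoods cover the set. The first statement follows from Theorem 2(i).

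For the second, list the countably many systems that Theorem 2(ii) supplies for this cover. Let each player draw one independently, from a distribution with full support, and follow her part of it. The resulting system is monotone and myopic. Each listed system is drawn by everyone with positive probability. Lemma 1 completes the proof. □

**Proof of Corollary 2.** Take a game whose equilibria are all nondegenerate. Label the actions $\pm1$, and let $d_i(x)$ be the advantage of $1$ over $-1$ at the means $x$. Equilibria are the fixed points of the map on $\mathbf R^N$ that projects $x+d(x)$ onto $[-1,1]^N$. This map has bounded range, so its fixed-point indices sum to $1$.

Let $J$ be the derivative of $(d_i)_{i\in M}$ with respect to $(x_i)_{i\in M}$. Its diagonal is zero, and the index of a properly mixed equilibrium is the sign of $\det(-J)$. This determinant is $-J_{12}J_{21}$ with two mixing players, and $-(J_{12}J_{23}J_{31}+J_{13}J_{32}J_{21})$ with three. Without negative loops, both expressions are negative. So some equilibrium is not locally complementary. By Corollary 1, one monotone system learns it with positive probability in almost every such game. □

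**Proof of Theorem 3.** Reverse action sets as before, and take $U,W,\kappa$ from Lemma 2. Shrink $U$ and $W$ so that actions outside the supports are inferior by a fixed margin on $U\times W$. For $i\in M$, let
$$\varphi_i^u(y)=\max_{a\in T_i\setminus\{\ell_i\}}D_i^u(\ell_i,a;y).$$
There is $L>0$ such that $|\varphi_i^u(e^{t+1})-\varphi_i^u(e^t)|\le L/t$ for all $u\in U$ and all sequences of play.

Fix $0<\lambda<\min\{1/2,\kappa/(8L)\}$. Let $p$ be the least positive probability in $\sigma^0$. Choose $0<\rho<\lambda p/3$ so that the closed $\rho$-ball about $\sigma^0$ lies in $W$. Put $\varepsilon=\rho/2$, and shrink $U$ so that $\|\sigma(u)-\sigma^0\|<\varepsilon$.

Call a run *close* if it satisfies (2) and $\limsup\|e^t-\sigma^0\|<\rho$. We must show that, in almost every game, close runs have probability zero. Every close run settles after some history. By Lemma 4, it suffices to rule out two close runs, at $(u,\omega)$ and $(u',\omega)$ with $u\prec u'$, that settle after the same history.

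Suppose there are two such runs. By Lemma 3, $G_j(t)=\sum_{\tau\le t}(s_j'^\tau-s_j^\tau)$ is nonnegative and nondecreasing, and it is zero for $j\notin M$. Let $G=\sum_jG_j$, and note that $G(t)/t$ is bounded.

Take $t$ large and put $t^+=\lceil(1+\lambda)t\rceil\le2t$. In either run, each action of the support is played at least $t(\lambda p-3\rho)>0$ times in $(t,t^+]$. Choose $i\in M$ with the least $G_i(t)$, so that $\sum_{j\neq i}G_j(t)\ge G(t)/2$. Write $f(\tau)=\varphi_i^u(e^\tau)$ and $f'(\tau)=\varphi_i^{u'}(e'^\tau)$. By (3),
$$f'(\tau)-f(\tau)\ \ge\ \gamma:=\delta+\frac{\kappa G(t)}{4t}\qquad\text{for }t\le\tau<t^+.$$

Since $\gamma\ge\delta$ and $t$ is large, (2) gives two implications. If $s_i^{\tau+1}=\ell_i$, then $f(\tau)\le\gamma/8$. If $s_i^{\tau+1}>\ell_i$, then $f(\tau)\ge-\gamma/8$. The same implications hold in the second run.

So $f\ge-\gamma/8$ at some date of the window. At another date $f'\le\gamma/8$, and hence $f\le-7\gamma/8$. The steps of $f$ are at most $L/t$. Thus $f(\tau)$ lies strictly between $-7\gamma/8$ and $-\gamma/8$ on at least $3\gamma t/(4L)-1\ge\gamma t/(2L)$ dates.

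On each such date $f(\tau)<-\gamma/8$ and $f'(\tau)>\gamma/8$, so $s_i^{\tau+1}=\ell_i<s_i'^{\tau+1}$. Therefore
$$G(t^+)\ \ge\ G(t)+\frac{\gamma t}{2L}\ >\ \Big(1+\frac{\kappa}{8L}\Big)G(t).$$
But $t^+/t\to1+\lambda<1+\kappa/(8L)$. Iterating makes $G(t)/t$ unbounded, a contradiction. □

Lemmas 2–4 do not use regularity. When $\sigma^0$ has positive interactions, they hold, with the same proofs, with $N$ and $S_i$ in place of $M$ and $T_i$. The last two proofs use them in this form.

**Proof of Theorem 4.** Fix two mixing players $i$ and $j$. Shrink $W$ so that each of them has two actions whose probabilities exceed some $p>0$ throughout $W$. Choose $K>0$ so that the difference between any two of a player's shocks exceeds $K$ with probability less than $p$. Let $c>0$ be a lower bound for both players' densities on the cubes of radius $K+2$ about the origin. Shrink $W$ again so that mean actions vary by less than $c$, and set $\bar\eta=c\kappa$.

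A run whose beliefs converge to a point of $W$ settles after some history. As in the proof of Theorem 2(i), it therefore suffices to rule out $\eta$-purified equilibria $y\le_{\rm st}y'$ in $W$ of games $u\prec u'$. Suppose they exist, and let $\Delta_i=\bar y'_i-\bar y_i$ and $\Delta_j=\bar y'_j-\bar y_j$.

Let $a<a'$ be $i$'s two designated actions, and put $v=u_i(\cdot,y_{-i})/\eta$. Both actions are chosen with probability above $p$, so $v(a)$ and $v(a')$ are at least $\max v-K$. Let $g=\min\{1,(\delta+\kappa\Delta_j)/\eta\}$. Consider the shocks that satisfy
$$\zeta_i(a)\in[0,1],\qquad 0<v(a)+\zeta_i(a)-v(a')-\zeta_i(a')<g,\qquad \zeta_i(b)\in[-K-2,-K-1]\ \text{ for }b\ne a,a'.$$
They form a subset of the cube with volume $g$, so they have probability at least $cg$.

By (3), player $i$'s choice at $(u',y')$ is weakly higher than at $(u,y)$ for every shock. For the shocks just described it is strictly higher, because she chooses $a$ at $(u,y)$ and strictly prefers $a'$ to $a$ at $(u',y')$. Hence $\Delta_i\ge cg$.

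Since $\Delta_i<c$, we have $g<1$, and so
$$\Delta_i\ge c(\delta+\kappa\Delta_j)/\eta>\Delta_j.$$
Exchanging the two players gives $\Delta_j>\Delta_i$, a contradiction. □

**Proof of Theorem 5.** Take $U$ and $W$ from Lemma 2, with $\sigma(u)\in W$ on $U$. Fix a date $t_0$, and describe a run by
$$\theta=\big(\omega,\ (w^t)_{t\le t_0},\ (\zeta^t)_{t>t_0}\big).$$
Together with $u$, this determines every $x^t$. Let $\nu$ be the product of $P$, Lebesgue measure on the first $t_0$ observations, and the law of the later noise. For $t\le t_0$, each $w^t$ has a density conditional on $\omega$, the earlier observations and the noise after $t_0$. So in every game the law of $\theta$ is absolutely continuous with respect to $\nu$.

Let $C$ be the set of pairs $(u,\theta)$ for which $x^t\in W$ for all $t>t_0$ and $x^t\to\sigma(u)$. Suppose that $(u,\theta)$ and $(u',\theta)$ lie in $C$, with $u\prec u'$. The observations up to $t_0$ coincide. After $t_0$, if $x^t\le_{\rm st}x'^t$, then (3) shows that $w_i'^t-w_i^t$ is increasing in the action.

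By induction, $x^t\le_{\rm st}x'^t$ for all $t$. So $\sigma(u)\le_{\rm st}\sigma(u')$, which contradicts (3) as in the proof of Theorem 2(i). By Lemma 4, for almost every $u$ the section $C_u$ is $\nu$-null, and hence has probability zero. Taking the union over $t_0$ completes the proof. □
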